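\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{{\mathcal E}}
\def\B{{\mathcal B}}
\def\G{{\mathcal G}}
\def\R{{\mathbb R}}
\def\Ex{{\mathbb E}}

\begin{document}
\title{\bf The Optimal Information Capacity of Attractor Networks of
Generalized Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized neuron has many internal variables, but shows other neurons
only the value of a characteristic function of them. We determine how much
an attractor network of such neurons can store when the characteristic
functions are designed together with the weights. For random patterns whose
bits vanish with probability $\rho$, the answer is
$h(\rho)/[2\rho(1-\rho)]$ bits per weight, where $h$ is the binary entropy.
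The customary limit of 2 bits per weight is the \emph{minimum} of this
function, which diverges for sparse patterns. The optimum is approached by
$N$ neurons which have $O(\log N)$ internal variables and emit one bit each.
All patterns are exact fixed points, and each is retrieved after an adversary
has changed a fixed fraction of all the bits. No characteristic functions of
finite precision do better, and neither do real valued ones if each neuron
chooses its own from local information.
\end{abstract}

\section{Introduction}

In the neuron of McCulloch and Pitts~\cite{MP} a single bit has two jobs. It
is the state which the network must remember, and it is the signal from which
the other neurons compute their states. The storage capacity of attractor
networks~\cite{Hop} built from such neurons is a classical subject.
Cover~\cite{Cov} showed that a threshold unit can learn two unbiased random
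labels per weight, for any inputs in general position. Gardner~\cite{Gar}
treated biased patterns by the replica method. She found that more patterns
can be stored, but less information: the capacity falls from 2 bits per weight
to $1/(2\ln2)$ as the patterns become sparse. Two bits per weight has since
served as the benchmark for associative memories.

Kohring~\cite{Koh} separated the two jobs. His generalized artificial neuron
(GAN) holds $Q$ internal variables and transmits a \emph{characteristic
function} of them, which may be arbitrarily complex. His aim was to learn
whether such internal complexity matters for information processing. For
characteristic functions fixed in advance, his replica calculation gave back
Gardner's capacity, whatever the functions were. He regarded 2 bits per weight
as the highest possible value, and conjectured that it also limits three layer
feed-forward networks.

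Fixing the characteristic functions in advance, however, leaves their main
freedom unused. The signals are then independent random variables, just as in
an ordinary network. A neuron with enough internal variables can recognize
which pattern it is in, and can emit whatever signal is most useful to the
others. What is the largest capacity obtainable in this way, and can it be had
together with error correction?

We answer both questions. The capacity is given by a closed formula, which
exceeds 2 bits per weight for every nonzero bias. It is approached with one
bit signals and with macroscopic basins of attraction. The upper bound comes
from the theory of convex polytopes. Most of the work lies in the converse
direction, where the extremal polytopes, which are very badly conditioned, have
to be replaced by a code that is binary and stable.

Section two defines the model and states the two main theorems. Section three
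explains the formula through a simple example. Section four describes the
characteristic functions which attain it, and section five allows the internal
variables to interact. The last section compares the results with earlier work
and lists what remains open. The proofs are in the appendices.

\section{Generalized Artificial Neurons}

We use the attractor model of~\cite{Koh}. There are $N$ neurons. Neuron $j$ has
a state $s_j=(s_j^1,\dots,s_j^Q)\in\{0,1\}^Q$ and a characteristic function
$f_j:\{0,1\}^Q\to\R$. We call $f_j(s_j)$ its \emph{signal}. All variables are
updated in parallel by
\begin{equation}
s_i^a(t+1)=H\Bigl(\sum_{j\ne i}W_{ij}^a\,f_j(s_j(t))-\theta_i^a\Bigr),
\label{eq:dyn}
\end{equation}
where $H(x)=1$ for $x\ge0$ and $H(x)=0$ otherwise. There are $QN(N-1)$ weights.
For $Q=1$ this is a network of McCulloch-Pitts neurons.

\subsection{Attractor Networks}

The network has to store $P=\lfloor\alpha N\rfloor$ patterns
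$\sigma^\mu=(\sigma_i^{a\mu})$. All $NQP$ bits are prescribed. They are
independent, and each is $0$ with probability $\rho\in(0,1)$. As $N\to\infty$,
the information per weight is $\E=\alpha h(\rho)$, with
$h(\rho)=-\rho\log_2\rho-(1-\rho)\log_2(1-\rho)$. Put
\begin{equation}
\gamma=2\rho(1-\rho),\qquad \alpha^*=\frac1\gamma,\qquad
\E^*=\frac{h(\rho)}{2\rho(1-\rho)} .
\label{eq:cap}
\end{equation}

A characteristic function could itself serve as a memory, and this must not be
allowed to inflate the capacity. We therefore let $f_j$ see only the first
$Q_0=\lceil\varepsilon Q\rceil$ variables of its neuron, which we call the
\emph{key}.

\begin{theorem}\label{th:lower}
Fix $\rho\in(0,1)$, $0<\alpha<\alpha^*$ and $\varepsilon\in(0,1)$. There are
constants $C,\delta>0$ with the following property. If
$C\ln N\le Q\le e^{N/C}$, then with probability tending to one as $N\to\infty$
there is a network (\ref{eq:dyn}), with zero thresholds, such that:
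\begin{enumerate}
\item[(a)] $f_j$ takes the values $\pm1$, reads only the key of neuron $j$, and
is determined by the $P$ keys which that neuron has in the patterns;
\item[(b)] every pattern is a fixed point;
\item[(c)] every state which differs from a pattern in at most $\delta NQ$ key
bits, and arbitrarily in the other bits, reaches that pattern within
$\log_2N+2$ steps.
\end{enumerate}
\end{theorem}

By (a) and (c), a fraction $1-\varepsilon$ of the pattern bits is recovered
from the weights without ever having been shown to the characteristic
functions. Even if each bit of the stored keys is charged as an extra weight,
the information per weight tends to $\E^*$ as $\alpha\to\alpha^*$ and
$\varepsilon\to0$.

Above $\alpha^*$ the patterns cannot be stored even approximately.

\begin{theorem}\label{th:upper}
Fix $\rho\in(0,1)$ and $\alpha>\alpha^*$. There is a constant $c>0$ such that,
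for large $N$, the following holds with probability at least $1-e^{-cN}$. For
every choice of weights and thresholds, one update applied to each of the
patterns changes at least $cNQP$ bits in total. This is true in each of these
cases:
\begin{enumerate}
\item[(i)] $Q$ is arbitrary, and each real valued $f_j$ is chosen by a given
rule from the $P$ states of neuron $j$;
\item[(ii)] the $f_j$ are chosen freely after seeing all the patterns, with
values in a given set of at most $2^{cQ}$ real numbers;
\item[(iii)] the $f_j$ are arbitrary real valued functions, chosen freely after
seeing all the patterns, and $Q\ge N/c$.
\end{enumerate}
\end{theorem}

The networks of Theorem~\ref{th:lower} fall under (i), and for large $N$ under
(ii). Hence, in all three classes, \emph{the optimal information capacity is
exactly $\E^*$} whenever $Q/\ln N\to\infty$ and $\ln Q=o(N)$. The capacity is
the same whether one asks for approximate fixed points or for exact retrieval
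from macroscopic basins.

To compare $\E^*$ with the usual bound, put $x=2\rho-1$. Then
\[
1-h(\rho)=\sum_{n\ge1}\frac{x^{2n}}{2n(2n-1)\ln2}\le x^2=1-4\rho(1-\rho),
\]
because the coefficients are positive and sum to one. So $\E^*\ge2$, with
equality only at $\rho=1/2$. As $\rho\to1$, $\E^*$ grows like
$\frac12\log_2[1/(1-\rho)]$. Some values are:
\begin{center}
\begin{tabular}{l|cccc}
$\rho$ & 0.5 & 0.9 & 0.99 & 0.999\\ \hline
$\alpha^*$ & 2 & 5.56 & 50.5 & 500.5\\
$\E^*$ (bits per weight) & 2 & 2.61 & 4.08 & 5.71
\end{tabular}
\end{center}
Over the same range Gardner's value decreases from 2 towards $0.72$.

\section{A Simple Example}\label{sec:example}

The origin of Eq.~\ref{eq:cap} is easiest to see with real signals. Suppose
that each neuron has a different state in each pattern. Let neuron $j$ emit the
number $\mu^j$ when it is in pattern $\mu$. The input to a variable $(i,a)$ is
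then a polynomial in $\mu$, whose coefficients are the weights.

Suppose the sequence $\sigma_i^{a1},\dots,\sigma_i^{aP}$ changes value
$k\le N-2$ times. Take any $k+1$ of the available monomials, and form a nonzero
combination which vanishes at the $k$ half-integers where the changes occur. By
Descartes' rule these roots are simple and there are no other positive roots.
Thus the combination, or its negative, stores the sequence. Two consecutive
bits differ with probability $\gamma$, so $k\approx\gamma P$, and the patterns
are stored as long as $\gamma P$ stays below $N$.

This network is of no use as a memory. Its signals need about $N\log N$ bits
each, and the construction gives no protection against a single wrong signal.
The content of Theorem~\ref{th:lower} is that both defects can be removed at no
cost in capacity.

\section{Characteristic Functions}

\subsection{One Bit Functions}

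The signals will be the entries of a $P\times N$ matrix $\Phi$, which is fixed
before the patterns are drawn. Neuron $j$ finds the pattern $\mu$ whose key is
nearest to its present key, and emits $\Phi_{\mu j}$. The next proposition
provides the matrix. Here $|\cdot|$ is the Euclidean norm.

\begin{proposition}\label{pr:code}
Fix $\rho\in(0,1)$ and $0<\alpha<\alpha^*$. There are $C,c>0$ and, for all large
$N$, a matrix $\Phi\in\{\pm1\}^{P\times N}$ with the following property. Let
$y_1,\dots,y_P$ be independent signs, each equal to $-1$ with probability
$\rho$. There is a vector $w\in\R^N$, depending on $y$ and on independent
auxiliary randomness, such that $|w|\le C$ and
\begin{enumerate}
\item[(1)] with probability at least $1-e^{-cN}$, $y_\mu(\Phi w)_\mu\ge3$ for
all $\mu$;
\item[(2)] $\Ex\,(w\cdot u)^2\le C|u|^2/N$ for every $u\in\R^N$;
\item[(3)] $\Pr(|w_j|>1)\le2e^{-cN}$ for every $j$.
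\end{enumerate}
\end{proposition}

Property (1) is of interest for feed-forward networks as well. It says that an
ordinary perceptron, given suitably coded binary inputs, learns biased labels
up to the load $\alpha^*$ with a stability bounded away from zero. By
Lemma~\ref{le:cover} below, no real input code allows a higher load. Property
(2) says that a fixed error in a few signals disturbs few of the perceptrons,
and it is the source of the basins. Property (3) lets us remove the
self-couplings.

The code is built in four steps.
\begin{enumerate}
\item The example of section~\ref{sec:example} is applied to blocks of a fixed
number of patterns, which keeps all numbers bounded.
\item Its integer entries are written as alternating sums of signs. Most terms
of these sums are shared between many blocks, so almost no extra neurons are
needed.
\item A Hadamard matrix spreads each block over the whole network.
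\item A small group of neurons takes care of the rare blocks with too many
changes.
\end{enumerate}

\subsection{Linear $f$ and Three Layer Feed-Forward Networks}

Kohring singled out the linear functions $f_j(s)=\sum_aJ_j^as^a$, for which each
neuron is a three layer network with $Q$ hidden units. They add only $NQ$
parameters. If $2\alpha N\le Q\le e^{N/C}$, they too make all patterns fixed
points at every load $\alpha<\alpha^*$.

Indeed, a subspace of $\R^Q$ of dimension less than $P$ is parametrized by fewer
than $P$ coordinates. A random state therefore lies in it with probability at
most $\max(\rho,1-\rho)^{Q-P}$. So, with probability tending to one, the $P$
states of every neuron are linearly independent, and we can solve
$\sum_aJ_j^a\sigma_j^{a\mu}=\Phi_{\mu j}$ for all $\mu$. The weights of
appendix~C then store the patterns. By Theorem~\ref{th:upper}(i) and (iii), the
capacity of these linear neurons is again $\E^*$.

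The conjecture of~\cite{Koh} on three layer networks was inferred from a bound
of 2 bits per weight for just these attractor networks. That bound fails for
every $\rho\ne1/2$ once the output weights $J$ are learned. We make no claim
here about a single three layer network with prescribed random inputs.

\section{Neurons with Interacting Variables}

Following~\cite{Koh}, one may add a term $\sum_{b\ne a}L_i^{ab}s_i^b$ to the
argument of $H$ in Eq.~\ref{eq:dyn}. Each variable then has $N+Q-2$ weights.
Under the local rules of Theorem~\ref{th:upper}(i), all its inputs are
independent of its own $P$ target bits. Lemma~\ref{le:cover} and
Eq.~\ref{eq:changes}, with $d=N+Q-2$, show that the probability of storing
$P\ge\alpha(N+Q)$ patterns is exponentially small if $\alpha>\alpha^*$. Internal
couplings therefore cannot raise the capacity per weight above $\E^*$. For
$\ln N\ll Q\ll N$ this value is attained, by Theorem~\ref{th:lower} with $L=0$.

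\section{Summary and Discussion}

We have found the information capacity of attractor networks whose neurons may
choose what to tell one another. For unbiased patterns this freedom is worth
nothing. For every other bias it lifts the capacity above 2 bits per weight,
and for sparse patterns the gain is unbounded. Logarithmically many internal
variables and a single output bit are enough. This does not contradict the
calculations of Gardner and Kohring. They assume that the signals of different
neurons are independent, and the optimal signals are not.

Earlier capacity results for sparse targets, including the rigorous bounds of
Baldi and Vershynin~\cite{BV}, mostly take the inputs to be random. The
polynomial code of section~\ref{sec:example} is not new. Alon, Frankl and
R\"odl~\cite{AFR} used it to realize sign matrices in low dimension, Donoho and
Tanner~\cite{DT} used cyclic polytopes for sparse recovery, and Grivas, Vergari
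and Lopez~\cite{GVL} used a trigonometric version for multi-label output
layers. These are real valued codes. We know of no earlier binary code which
attains the load $\alpha^*$ for $\rho\neq1/2$, nor of an attractor network
attaining it.

Lemma~\ref{le:cover} is a consequence of McMullen's Upper Bound
Theorem~\cite{McM}, obtained by random sampling in the manner of Clarkson and
Shor~\cite{CS}, and we claim little novelty for it. It is a weighted form of a
conjecture of Eckhoff, Linhart and Welzl on levels in arrangements, which
Wagner~\cite{Wag} proved for vertices up to a factor of four; see~\cite{SW} for
recent work. Producing large integers from binary entries by inclusion and
exclusion goes back to Lindstr\"om's work on coin weighing~\cite{Lin}. Attaching
patterns to a fixed scaffold of code words is the idea behind the memory of
Sharma, Chandra and Fiete~\cite{SCF}. The repeated halving of errors in
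appendix~C is modelled on the decoding of expander codes~\cite{SS}.

Three questions remain. Theorem~\ref{th:upper} does not cover real signals of
unlimited precision which are optimized jointly over all neurons when $Q\ll N$.
We do not know whether any gain is possible with $Q=o(\ln N)$. Finally, our
constants deteriorate very quickly as $\alpha\to\alpha^*$, and the best basin
size at a given load is unknown.

\appendix

\section{Derivation of the Upper Bound}

A sequence $y\in\{0,1\}^P$ is \emph{separable} on points
$x_1,\dots,x_P\in\R^d$ if $y_\mu=H(u(x_\mu))$ for some affine function $u$.
After adding a small constant to $u$, all $u(x_\mu)$ are nonzero. Hence every
separable sequence stays separable when the points are moved slightly, and for
upper bounds we may assume general position: any $d+1$ or fewer of the points
are affinely independent.

We use three published results.
\begin{itemize}
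\item Cover~\cite{Cov}: in general position, the number $T$ of separable
sequences depends only on $P$ and $d$.
\item McMullen~\cite{McM}: a $d$-polytope with at most $n$ vertices has, in each
dimension, no more faces than the convex hull of $n$ points on the moment curve
$t\mapsto(t,t^2,\dots,t^d)$.
\item Warren~\cite{War}: $m\ge v$ real polynomials of degree at most $D$ in $v$
variables take at most $(4eDm/v)^v$ sign patterns without zeros.
\end{itemize}

\begin{lemma}\label{le:cover}
Let $y_1,\dots,y_P$ be independent, identically distributed bits. For any points
$x_1,\dots,x_P\in\R^d$,
\[
\Pr(y\text{ is separable})\le
\Pr\bigl(\#\{\mu<P:y_\mu\ne y_{\mu+1}\}\le d\bigr),
\]
with equality for $x_\mu=(\mu,\mu^2,\dots,\mu^d)$.
\end{lemma}

\begin{proof}
Both events are invariant under complementing $y$, so let
$p=\Pr(y_\mu=1)\le1/2$. Generate $y$ as follows. Put each index into a set $F$
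independently with probability $1-2p$. Set $y=0$ on $F$, and toss fair coins
elsewhere. A given $F$, together with a given outcome of the coins, has
probability $(1-2p)^{|F|}p^{P-|F|}$.

If $F$ is empty, $T$ outcomes are separable. Otherwise consider the open convex
set $K_F$ of affine functions which are negative on $F$. The separable outcomes
correspond to the regions into which the hyperplanes $\{u:u(x_\mu)=0\}$,
$\mu\notin F$, cut $K_F$. Since $0\notin K_F$, general position implies that the
hyperplanes through any point of $K_F$ are linearly independent. The number of
regions is therefore the number of sets of these hyperplanes, the empty set
included, whose intersection meets $K_F$. (This follows by induction: a new
hyperplane adds as many regions as the earlier ones cut out on it.)

For an index set $G$, let $n_s(G)$ count the proper subsets $S\subset G$ of size
$s$ such that some affine function vanishes on $S$ and is negative on
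$G\setminus S$. Writing $G=F\cup S$, we have shown that
\begin{equation}
\Pr(y\text{ is separable})=p^PT+
\sum_G\sum_{s<|G|}(1-2p)^{|G|-s}\,p^{P-|G|+s}\,n_s(G).
\label{eq:faces}
\end{equation}
Always $n_0(G)=1$. If $|G|\le d+1$, then $n_s(G)=\binom{|G|}{s}$. If $|G|>d+1$
and $s\ge1$, then $n_s(G)$ is the number of proper faces of dimension $s-1$ of
the simplicial polytope ${\rm conv}\{x_\mu:\mu\in G\}$. By McMullen's theorem,
points on the moment curve maximize all terms of Eq.~\ref{eq:faces} at once. On
that curve the affine functions are the polynomials of degree at most $d$. They
realize exactly the sequences with at most $d$ changes.
\end{proof}

The number of changes has mean $\gamma(P-1)$, and one bit affects it by at most
2. For $d<\gamma(P-1)$ the bounded differences inequality gives
\begin{equation}
\Pr(y\text{ is separable})\le
\exp\Bigl(-\frac{(\gamma(P-1)-d)^2}{2P}\Bigr).
\label{eq:changes}
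\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Since $\alpha\gamma>1$, the right side of Eq.~\ref{eq:changes} is at most
$e^{-2c_0N}$ for all $d\le N$ and large $N$, with some $c_0>0$. Call $y$
\emph{nearly separable} if it is within Hamming distance $c_1P$ of a separable
sequence. Flipping one bit changes the probability of a sequence by a factor of
at most $R=\max\{\rho/(1-\rho),(1-\rho)/\rho\}$. So, for a small enough $c_1>0$
and any fixed points,
\begin{equation}
\Pr(y\text{ is nearly separable})\le
e^{-2c_0N}\sum_{k\le c_1P}\binom Pk R^k\le e^{-c_0N}.
\label{eq:near}
\end{equation}
Suppose the update changes fewer than $c_1NQP/2$ bits. Then at least half of the
$NQ$ sequences $(\sigma_i^{a\mu})_{\mu\le P}$ are nearly separable on their
inputs $(f_j(\sigma_j^\mu))_{j\ne i}$. We bound the probability of this event.

In case (i), each sequence is independent of its inputs. By Eq.~\ref{eq:near}
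and Markov's inequality, the probability is at most $2e^{-c_0N}$.

In the other cases, the same sequences are nearly separable on the rows of the
$P\times N$ matrix $X_{\mu j}=f_j(\sigma_j^\mu)$. The $NQ$ sequences are
independent. For a matrix fixed in advance, the probability is therefore at most
\begin{equation}
2^{NQ}e^{-c_0N^2Q/2}\le e^{-c_0N^2Q/3}.
\label{eq:fixed}
\end{equation}
In case (ii) there are at most $2^{cQNP}$ matrices, and a union bound finishes
the proof if $c$ is small.

In case (iii) we may take the rows in general position. A sequence fails to be
separable exactly when it induces the Radon partition on some $N+2$ of the rows.
By Cramer's rule, these partitions are determined by the signs of the
$\binom{P}{N+1}$ affine determinants of the rows. Those are polynomials of
degree $N$ in the $NP$ entries. As $\alpha>2$, there are more than $NP$ of them
for large $N$. By Warren's theorem, at most $(4e2^P)^{NP}=e^{O(N^3)}$ different
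families of separable sequences occur. A union bound with Eq.~\ref{eq:fixed}
finishes the proof if $Q\ge N/c$ and $c$ is small.
\end{proof}

\section{Construction of the Code}

For integers $1\le r\le b$, let $V\subseteq\R^b$ be the space of vectors
$(q(1),\dots,q(b))$, where $q$ is a polynomial of degree less than $r$. The
first lemma shows that many copies of $V$ can be spanned by sign vectors with
almost no waste.

\begin{lemma}\label{le:signs}
For every $\eta>0$ there are an integer $n$ and a matrix $B$ with entries
$\pm1$, having $nb$ rows and at most $(1+\eta)nr$ columns, whose column space
contains $V^n=V\oplus\dots\oplus V$.
\end{lemma}

\begin{proof}
Choose $k\ge1$ with $2^k\ge2b^{r-1}$, let $m$ be large, and put $n=\binom mk$.
Index the rows by pairs $(S,t)$, where $S\subseteq\{1,\dots,m\}$, $|S|=k$ and
$1\le t\le b$. Index the columns by pairs $(Z,\ell)$, where
$Z\subseteq\{1,\dots,m\}$, $|Z|\le k$ and $0\le\ell<r$. There are
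$r\sum_{j\le k}\binom mj$ columns, which is at most $(1+\eta)nr$ for large $m$.

A sum of $2^k$ signs can take any even value between $-2^k$ and $2^k$. Hence, for
each $S,t,\ell$, there is a function $g_{S,t,\ell}$ from the subsets of $S$ to
$\{\pm1\}$ with
\[
\sum_{Z\subseteq S}(-1)^{|Z|}g_{S,t,\ell}(Z)=2t^\ell .
\]
Define $B_{(S,t),(Z,\ell)}=g_{S,t,\ell}(Z\cap S)$. Given $S'$ of size $k$ and
$\ell$, add up the columns $(Z,\ell)$ with $Z\subseteq S'$, with signs
$(-1)^{|Z|}$. In row $(S',t)$ the result is $2t^\ell$. In a row $(S,t)$ with
$S\ne S'$ it is zero. To see this, pick $x\in S'\setminus S$; adding $x$ to $Z$
changes the sign and leaves $Z\cap S$ unchanged. These combinations span $V^n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:code}]
Constants $C,c$ depend only on $\rho$ and $\alpha$, and may change from line to
line.

\medskip\noindent{\it Choice of parameters.}
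Since $\alpha\gamma<1$, we can fix $\eta\in(0,1/2)$ with
\begin{equation}
\alpha\bigl[(1+\eta)^2(\gamma+\eta)+\eta\bigr]<1 .
\label{eq:eta}
\end{equation}
The restricted isometry property of random sign matrices~\cite{BDDW} gives a
$\kappa>0$, depending only on $\eta$, for which the following holds. For large
$P$ and $P\le P'\le2P$, there is a sign matrix $A$ with $P'$ rows and
$\lfloor\eta P\rfloor$ columns, such that any at most $\kappa P'$ of its rows are
linearly independent and form a matrix with singular values between
$\frac12\sqrt{\eta P}$ and $2\sqrt{\eta P}$. Splitting the rows into a bounded
number of such groups gives $\|A\|\le C\sqrt N$.

Let $r=\lfloor(\gamma+\eta)b\rfloor$. Call $z\in\{\pm1\}^b$ \emph{good} if it has
fewer than $r$ changes of sign, and \emph{bad} otherwise. By the law of large
numbers we can fix $b$ so that $b$ independent labels are bad with probability
at most $\kappa/2$. Then fix $n$ and $B$ by Lemma~\ref{le:signs}.

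Hadamard matrices exist in all orders $2^i12^j$. As $\log_212$ is irrational, the
ratio of consecutive such orders tends to one. For large $N$ there is thus a
Hadamard matrix $\mathcal H$ whose order $M$ satisfies
\[
P\le P':=Mnb\le(1+\eta)P .
\]

\medskip\noindent{\it The matrix.}
Place $\mathcal H\otimes B$ and $A$ side by side. This sign matrix has $P'$ rows
and at most $[(1+\eta)^2(\gamma+\eta)+\eta]P$ columns, which is less than $N$ by
Eq.~\ref{eq:eta}. Add arbitrary sign columns up to $N$; they will get weight
zero. The matrix $\Phi$ consists of the first $P$ rows. We extend $y$ by $P'-P$
independent labels with the same law, and work with all $P'$ rows. They fall
into $Mn$ blocks $\beta$ of length $b$, with label sequences $y_\beta$.

Choose a matrix $U_0$ with $BU_0v=v$ for all $v\in V^n$, and put
$U=M^{-1}\mathcal H^{\sf T}\otimes U_0$. Since
$\mathcal H\mathcal H^{\sf T}=MI$,
\begin{equation}
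(\mathcal H\otimes B)Uv=v\quad(v\in V^{Mn}),\qquad
\|U\|\le\frac C{\sqrt N},\qquad \max_{j,\mu}|U_{j\mu}|\le\frac CN .
\label{eq:U}
\end{equation}

\medskip\noindent{\it Centred fields.}
For good $z$, choose $q(z)\in V$ with $z_tq_t(z)\ge1$ for all $t$. This is
possible by placing a root at each change of sign, and we can arrange that
$q(-z)=-q(z)$. For bad $z$, put $q(z)=z$. Let $\pi(z)$ be the probability of the
label sequence $z$, and define
\[
v(z)=q(z)/\pi(z).
\]
Then $z_tv_t(z)\ge1$ and $|v(z)|\le C$. Both the good and the bad sequences are
closed under $z\mapsto-z$, so $q$ sums to zero over each class. Consequently,
although the labels are biased,
\begin{equation}
\Ex[v(y_\beta)\mid y_\beta\text{ good}]=
\Ex[v(y_\beta)\mid y_\beta\text{ bad}]=0 .
\label{eq:centre}
\end{equation}

\medskip\noindent{\it The weights.}
Let $\B$ be the set of rows in bad blocks, and let $\G$ be the event
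$|\B|\le\kappa P'$. The blocks are independent, so $\Pr(\G)\ge1-e^{-cN}$. Outside
$\G$ put $w=0$.

On $\G$, let $A_\B$ consist of the rows of $A$ in $\B$. Its pseudo-inverse
$A_\B^+$ is a right inverse, of norm at most $C/\sqrt N$. Let $v_\B$ be the
concatenation of the vectors $v(y_\beta)$ over the bad blocks. Give the columns
of $A$ the weights
\[
w'=3A_\B^+v_\B ,
\]
with $w'=0$ if $\B$ is empty. Then $|w'|\le C$. For each good block put
\[
m_\beta=3+\max_{\mu\in\beta}|(Aw')_\mu|,\qquad
\tilde v_\beta=m_\beta\,v(y_\beta),
\]
and put $\tilde v_\beta=0$ on the bad blocks. Since $\|A\|\le C\sqrt N$,
\begin{equation}
\sum_{\beta\ {\rm good}}m_\beta^2\le CN .
\label{eq:msum}
\end{equation}
Give the columns of $\mathcal H\otimes B$ the weights $w''=U\tilde v$. By
Eqs.~\ref{eq:U} and \ref{eq:msum}, $|w''|\le C$. The vector $w$ consists of
$w''$, $w'$ and zeros.

\medskip\noindent{\it Property (1).}
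Since $\tilde v\in V^{Mn}$, the vector of fields is $\tilde v+Aw'$. On a bad
block it equals $3v(y_\beta)$. On a good block its product with $y_\mu$ is at
least $m_\beta-|(Aw')_\mu|\ge3$. So (1) holds on $\G$.

\medskip\noindent{\it Property (2).}
Condition on a value of $\B$ allowed by $\G$. The vectors $v(y_\beta)$ are still
independent and bounded, and by Eq.~\ref{eq:centre} they are centred. For any
vector $u'$, therefore,
\begin{equation}
\Ex[(w'\cdot u')^2\mid\B]\le C\,|(A_\B^+)^{\sf T}u'|^2\le C|u'|^2/N .
\label{eq:var1}
\end{equation}
Taking for $u'$ the rows of $A$ gives $\Ex[m_\beta^2\mid\B]\le C$ for each good
block.

Now condition also on the labels in the bad blocks. This fixes all the
$m_\beta$, while the $v(y_\beta)$ of the good blocks remain independent and
centred. The conditional second moment of
\begin{equation}
w''\cdot u''=\sum_{\beta\ {\rm good}}
m_\beta\,v(y_\beta)\cdot(U^{\sf T}u'')_\beta
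\label{eq:sum}
\end{equation}
is thus at most $C\sum_\beta m_\beta^2\,|(U^{\sf T}u'')_\beta|^2$. Averaging over
the bad blocks leaves at most $C|U^{\sf T}u''|^2\le C|u''|^2/N$. With
Eq.~\ref{eq:var1} this proves (2).

\medskip\noindent{\it Property (3).}
Given $\B$, a coordinate of $w'$ is a sum of independent centred terms whose
squared ranges add up to at most $C/N$. Under the second conditioning the same
is true of a coordinate of $w''$, by Eqs.~\ref{eq:sum} and \ref{eq:msum} and the
bound on the entries of $U$. Hoeffding's inequality gives (3).
\end{proof}

\section{Derivation of the Basins of Attraction}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $\Phi$ from Proposition~\ref{pr:code}, with rows $\phi^\mu$, and write
$C_1,c_1$ for the constants of that proposition. The constant $C$ of the theorem
will be taken large in terms of $\rho,\alpha,\varepsilon$.

\medskip\noindent{\it Weights.}
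Apply the proposition to each of the $NQ$ sequences
$y_\mu=2\sigma_i^{a\mu}-1$, with independent auxiliary randomness. This gives
independent vectors $w^{ia}$. Set $W_{ij}^a=w_j^{ia}$ for $j\ne i$, and
$\theta_i^a=0$. Except with probability $3NQe^{-c_1N}=o(1)$, property (1) and the
bound $|w_i^{ia}|\le1$ hold for all $(i,a)$.

Suppose the signals form a sign vector $\phi^\mu+u$, so that
$u\in\{0,\pm2\}^N$. The input to variable $(i,a)$ is
\[
w^{ia}\cdot\phi^\mu+w^{ia}\cdot u-w_i^{ia}(\phi_i^\mu+u_i).
\]
The first term has the correct sign and size at least 3, and the last has size
at most 1. Hence
\begin{equation}
|w^{ia}\cdot u|\le1\quad\Longrightarrow\quad s_i^a(t+1)=\sigma_i^{a\mu}.
\label{eq:correct}
\end{equation}

\medskip\noindent{\it Characteristic functions.}
Let $f_j(s)=\Phi_{\nu j}$, where $\nu$ is the first pattern whose key at neuron
$j$ is nearest, in Hamming distance, to the key of $s$. This gives (a).

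The distance between two stored keys of a neuron is binomial with parameters
$Q_0$ and $\gamma$. Except with probability $NP^2e^{-\gamma^2Q_0/2}=o(1)$, all
these distances exceed $\gamma Q_0/2$. A neuron whose key differs from its key in
pattern $\mu$ in at most $\gamma Q_0/4$ places then emits $\Phi_{\mu j}$. In
particular pattern $\mu$ produces the signals $\phi^\mu$, and
Eq.~\ref{eq:correct} with $u=0$ gives (b).

\medskip\noindent{\it Halving the errors.}
Fix $\delta_0\in(0,1)$ so small that $2(4C_1\delta_0)^{\gamma/4}\le e^{-1}$.
Consider a fixed $u\in\{0,\pm2\}^N$ with $k$ nonzero entries,
$1\le k\le\delta_0N$. Say that $u$ \emph{upsets} neuron $i$ if
$|w^{ia}\cdot u|>1$ for more than $\gamma Q_0/4$ of the indices $a\le Q_0$.

By property (2) and Chebyshev's inequality, each event $|w^{ia}\cdot u|>1$ has
probability at most $4C_1\delta_0$, and these events are independent. So the
neurons are upset independently, each with probability at most
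\[
2^{Q_0}(4C_1\delta_0)^{\gamma Q_0/4}\le e^{-Q_0}.
\]
Put $\ell=\lceil k/2\rceil$. The probability that $u$ upsets at least $\ell$
neurons is at most $(Ne^{-Q_0})^\ell$. There are at most
$(2N)^k\le(2N)^{2\ell}$ choices of $u$. Summing over $k$ gives at most
\[
2\sum_{\ell\ge1}\bigl(4N^3e^{-Q_0}\bigr)^\ell=o(1),
\]
since $Q_0\ge\varepsilon C\ln N$. Thus, with probability tending to one, every
such $u$ upsets fewer than $k/2$ neurons.

By Eq.~\ref{eq:correct}, a neuron which is not upset has at most $\gamma Q_0/4$
wrong key bits after the update, and so emits the correct signal. For every
pattern and every state with at most $\delta_0N$ wrong signals, one update
therefore at least halves the number of wrong signals.

Finally let $\delta=\delta_0\gamma\varepsilon/4$. In a state with at most
$\delta NQ$ wrong key bits, at most $\delta_0N$ neurons have more than
$\gamma Q_0/4$ of them. So at most $\delta_0N$ signals are wrong. After
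$\lceil\log_2N\rceil$ updates no signal is wrong, and by Eq.~\ref{eq:correct} the
next update restores the whole pattern. This proves (c).
\end{proof}

\end{document}
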